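# WHAT LEARNING CANNOT MOVE: A CONSERVATION LAW FOR THE SCORE JACOBIAN'S SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A blind denoiser can read the unknown noise level from the eigenvalues of the score Jacobian. It has only a learned score, however, and the training loss does not control derivatives. We determine exactly what the learned eigenvalues retain of the true ones. For every signal distribution, the expected characteristic polynomial of the Jacobian is conserved: it converges with the score even when the Jacobian error stays large. Nothing else is conserved, since every random spectrum with the correct conditional mean polynomial is produced by arbitrarily accurate scores. The conserved polynomial still contains the noise level. It yields an estimator that is exact for flat signals and, on a manifold of reach $\rho$, has the $O(\sigma^2/\rho^2)$ relative error previously known for the true score. We then find the minimax error of noise estimation from $N$ learned spectra, up to absolute constants, for signal dimension $d$ and ambient dimension $D\ge 2d$:

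$$\min_{1\le k\le d+1}\Big\{\frac{d+1-k}{D}+\sqrt{\frac kD}\,N^{-1/(2k)}\Big\}.$$

Methods that pool the eigenvalues into a histogram are confined to $k=1$, the rate of the trace. Finally, averaging Jacobians before diagonalizing them recovers the whole spectrum at a dimension-free rate, for every signal distribution, on average over the noise level.

## 1 INTRODUCTION

Denoising without a clean reference requires both a model of the noisy data and the strength of the noise. In the additive model

$$y=x+\sigma g,\qquad g\sim\mathcal N(0,I_D),\tag{1}$$

Tweedie's formula writes the optimal denoiser as $y+\sigma^2s(y)$, where $s=\nabla\log p$ is the score of the noisy density (Efron, 2011). Score matching supplies $s$ (Vincent, 2011), and its Jacobian $H_y=\nabla s(y)$ can supply $\sigma^2$. All eigenvalues of $H_y$ are at least $-1/\sigma^2$, and for low-dimensional signals most of them cluster at this floor.

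Anonymous (2027) observe that trained networks break the floor, and that the cluster stays wide as the score error falls. They model the Jacobian error as centred Gaussian noise and propose JANE, which reads $\sigma^2$ from the leftmost mode of the pooled eigenvalues. Their analysis sets aside the deterministic training error and assumes that the cluster is unimodal. The general question remains: if all we know is that a network has learned the score well, which features of its Jacobian spectrum can be trusted?

We answer this question for arbitrary signal distributions. Our contributions are:

1. **A complete description of learned spectra.** A random spectrum arises from accurate scores if and only if its characteristic polynomial has conditional mean $\det(zI-H_y)$ (Theorem 3). For gradient networks, the attainable histograms are exactly the mean-preserving spreads of the true histogram.
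2. **ChAracteristic-polynomial Noise Estimation (CANE).** Averaging characteristic polynomials gives a noise estimate that needs neither the signal dimension nor a model of the training error. It matches the curvature-limited rate of the smallest true eigenvalue (Proposition 1 and Corollary 6).
3. **The exact cost of reading noise from spectra.** We determine the minimax rate for every number of spectra (Theorem 7). Improving on the trace takes exponentially many in $d$, and pooling them removes the improvement. Keeping the eigenvectors avoids this cost (Theorem 8).

## 2 BACKGROUND

### 2.1 Related Work

**Blind noise estimation and denoising.** UNSURE (Tachella et al., 2025) uses $D/\mathbb E|s|^2$, which equals $-D/\mathbb E\operatorname{tr}H_y$. Its relative bias is about $d/D$ for a $d$-dimensional signal, and JANE aims to remove that bias. Kadkhodaie et al. (2026) and Shen (2026) estimate the noise from one observation when the signal law is given. Our positivity criterion resembles Lindsay's (1989) variance estimator for mixtures, and our lower bound uses moment matching as in Wu & Yang (2020).

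**Analyses of the learned Jacobian.** Jacobian spectra are also used to quantify uncertainty and describe data geometry (Manor & Michaeli, 2024; Ventura et al., 2025). Yakovlev et al. (2025) prove convergence of the Jacobian for smooth latent models and networks with bounded higher derivatives. We allow the Jacobian error to persist, as it does in the experiments of Anonymous (2027).

**Weak limits of gradients.** Minors of gradients are weakly continuous (Reshetnyak, 1967; Ball, 1977), and rank-one martingales can be realized by oscillating gradients (Kinderlehrer & Pedregal, 1991; Müller & Šverák, 2003). For full matrices these necessary and sufficient conditions do not meet (Šverák, 1992). We show that they meet for eigenvalues. The link is pole placement from control theory (Wonham, 1967). It rests on the affine behaviour of characteristic polynomials under rank-one updates, which also underlies the work of Marcus et al. (2015).

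### 2.2 Score Function and Tweedie's Formula

The law of $x$ is arbitrary. Write $\lambda_0=-1/\sigma^2$. Differentiating Tweedie's formula gives

$$C_y:=\operatorname{Cov}[x\mid y]=\sigma^4(H_y-\lambda_0I)\succeq0.\tag{2}$$

Here and below $\|\cdot\|$ is the operator norm. Since $\sigma s=-\mathbb E[g\mid y]$ and $\|C_y\|\le\sigma^2\mathbb E[|g|^2\mid y]$, all moments of $|s|$ and $\|H_y\|$ are bounded in terms of $D$ and $\sigma$.

A *learned score* is a locally Lipschitz map $\hat s$. Its Jacobian $\hat J=\nabla\hat s(y)$ need not be symmetric. Its error per coordinate is

$$\epsilon=\big(\sigma^2\,\mathbb E|\hat s(y)-s(y)|^2/D\big)^{1/2}.$$

A sequence $\hat s_n$ is *accurate* if $\epsilon_n\to0$ and each moment of $\|\hat J_n\|$ stays bounded. This allows both uniformly Lipschitz networks and Gaussian-tailed Jacobian errors of any fixed size.

For a real matrix $A$, put $\chi_A(z)=\det(zI-A)$. Let $e_k(A)$ be the $k$th elementary symmetric function of its complex eigenvalues, and let $\bar e_k=e_k/\binom Dk$. Then $\bar e_0=1$ and

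$$\bar e_k(A+tI)=\sum_{j=0}^k\binom kj t^{k-j}\,\bar e_j(A).\tag{3}$$

## 3 NOISE ESTIMATION FROM THE EXPECTED CHARACTERISTIC POLYNOMIAL

We begin with the true score. The polynomial $\mathbb E\chi_{H_y}$ determines the functions

$$a_k(\lambda)=\mathbb E\,\bar e_k(H_y-\lambda I).$$

By (2), they are all nonnegative at $\lambda_0$. Define

$$\lambda_*=\max\{\lambda:\ a_k(\lambda)\ge0\text{ for }k=1,\dots,D\},\qquad \sigma_*^2=-1/\lambda_*.\tag{4}$$

The constraint $k=1$ gives $\lambda_*\le-\mathbb E|s|^2/D<0$. Keeping only that constraint gives UNSURE.

**Proposition 1** (Proof in Appendix A). *Let $\alpha_k=\mathbb E\,\bar e_k(C_y/\sigma^2)$. For every signal law,*

$$0\le1-\frac{\sigma^2}{\sigma_*^2}\le\min_{k:\,\alpha_{k-1}>0}\frac{\alpha_k}{\alpha_{k-1}}\le\big(\mathbb E\det(C_y/\sigma^2)\big)^{1/D}.\tag{5}$$

*In particular, $\sigma_*^2=\sigma^2$ if the signal lies in a proper affine subspace. If it has a density bounded above and away from zero on a fixed compact $C^2$ manifold of dimension $d<D$ and reach $\rho$, then $\sigma_*^2=\sigma^2(1+O(\sigma^2/\rho^2))$ as $\sigma\to0$.*

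For UNSURE, the corresponding gap is $\alpha_1$, an arithmetic mean of posterior variances. Equation (5) replaces it by a geometric mean, in which the noise directions dominate. On manifolds, the rate is the one that Anonymous (2027) prove for the smallest true eigenvalue. We show next that $\lambda_*$ survives learning.

## 4 NETWORK-INDUCED CHANGES OF THE SPECTRUM

### 4.1 The Conserved Quantity

**Proposition 2** (Proof in Appendix B). *Let $\hat s$ have finite error, and let $\|\hat J\|$ have finite moments. For every real $\lambda$ and $1\le k\le D$,*

$$\big|\mathbb E\,\bar e_k(\hat J-\lambda I)-a_k(\lambda)\big|\le\frac kD\,\mathbb E\big[\,|s|\,|\hat s-s|\,\Lambda^{k-1}\big],\tag{6}$$

*where $\Lambda=\max(\|\hat J-\lambda I\|,\|H_y-\lambda I\|)$. If $\Lambda\le L$, the right side is at most $kL^{k-1}\epsilon/\sigma^2$.*

For an example, take $x=0$ and $\hat s_n(y)=s(y)+(a/n)\sin(ny)$, with the sine applied to each coordinate and $a>0$. The eigenvalues are $\lambda_0+a\cos(ny_i)$. Their pooled law tends to an arcsine law, which is symmetric about $\lambda_0$ but has its leftmost peak at $\lambda_0-a$. The expected characteristic polynomial nevertheless tends to $(z-\lambda_0)^D$.

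### 4.2 Structure of the Attainable Spectra

Our main theorem says that there is no other constraint. We encode a spectrum by its monic polynomial. The *pooled law* is the law of a uniformly chosen eigenvalue at a random observation.

**Theorem 3** (Proof in Appendix C). *Fix any signal law and any $\sigma>0$.*

*(i) General networks. Let $q$ be a random real monic polynomial of degree $D$, jointly distributed with $y$, whose coefficients have finite moments of all orders. There is an accurate sequence such that $(y,\chi_{\hat J_n})$ converges in law to $(y,q)$ if and only if*

$$\mathbb E[q\mid y]=\chi_{H_y}\quad\text{almost surely}.\tag{7}$$

*(ii) Gradient networks. Let $\nu$ be the pooled law of $H_y$, and let $\hat\nu$ be a law on $\mathbb R$ with finite moments of all orders. There is an accurate sequence of gradient fields whose pooled laws converge to $\hat\nu$ if and only if $\int f\,d\hat\nu\ge\int f\,d\nu$ for every convex Lipschitz $f$.*

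*In both parts, the errors $\hat s_n-s$ can be taken smooth, compactly supported and uniformly convergent to zero.*

**Corollary 4.** *Let $F$ be a continuous function of polynomial growth on real monic polynomials of degree $D$. Then $\mathbb EF(\chi_{\hat J_n})\to\mathbb EF(\chi_{H_y})$ for all signal laws and accurate sequences if and only if $F$ is affine. In particular, a statistic $\sum_if(\operatorname{Re}\hat\lambda_i)$ has this property only when $f$ is affine.*

**Remark 5.** Let $\hat\lambda_i$ be the roots of $q$ in (7). Using $\sum_i\hat\lambda_i^2=e_1^2-2e_2$, we obtain

$$\mathbb E\sum_i(\operatorname{Re}\hat\lambda_i)^2-\mathbb E\operatorname{tr}H_y^2=\mathbb E\sum_i(\operatorname{Im}\hat\lambda_i)^2+\mathbb E\Big(\sum_i\hat\lambda_i-\operatorname{tr}H_y\Big)^2.$$

Thus, in the limit, an accurate network can only increase the variance of the pooled spectrum. The increase equals the sum of two terms: the imaginary parts, and the added fluctuation of the trace between observations. A pooled histogram of real parts discards both.

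## 5 METHODS: CANE

CANE uses the same eigendecompositions as JANE, but keeps the imaginary parts and treats each observation separately. From Jacobians $\hat J^{(1)},\dots,\hat J^{(N)}$ at independent observations, compute

$$\hat a_k(\lambda)=\frac1N\sum_{i=1}^N\bar e_k(\hat J^{(i)}-\lambda I),\qquad \hat\lambda=\max\{\lambda:\hat a_k(\lambda)\ge-\eta\text{ for all }k\},\tag{8}$$

where $\eta>0$ is a tolerance. Return $\hat\sigma^2=-1/\hat\lambda$ and the denoiser $y+\hat\sigma^2\hat s(y)$.

**Corollary 6** (Proof in Appendix B). *Along any accurate sequence, let $N\to\infty$ and $\eta\to0$ with $\eta/(\epsilon_n+N^{-1/2})\to\infty$. Then $\hat\sigma^2\to\sigma_*^2$ in probability.*

## 6 THE COST OF READING NOISE FROM SPECTRA

### 6.1 The Minimax Rate

Fix $1\le d\le D/2$. A model consists of a signal law, a noise level and a learned score. Call it *$\epsilon$-admissible* if:

- **(A1)** $\sigma^2\in[1,2]$.
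- **(A2)** With probability at least $1-\epsilon$, $\|H_y\|\le2$ and at least $D-d$ eigenvalues of $H_y$ lie within $\epsilon$ of $\lambda_0$.
- **(A3)** $\hat s$ is 2-Lipschitz and has error at most $\epsilon$.

Under (A2), a single true spectrum would reveal the noise level. The estimator instead sees learned spectra at $N$ independent observations, and it knows $d$. Let $R_N$ be the infimum of those $\delta$ for which, for some $\epsilon>0$, some estimator satisfies $\mathbb P(|\hat\sigma^2-\sigma^2|\le\delta)\ge3/4$ in every $\epsilon$-admissible model. Define $R_N^{\rm pool}$ in the same way for estimators that see only the pooled multiset of $ND$ eigenvalues.

**Theorem 7** (Proof in Appendix D). *For all $N\ge1$ and $1\le d\le D/2$, with absolute implied constants,*

$$R_N\asymp\min_{1\le k\le d+1}\Big\{\frac{d+1-k}{D}+\sqrt{\frac kD}\,N^{-1/(2k)}\Big\},\qquad R_N^{\rm pool}\asymp\frac dD+\frac1{\sqrt{ND}}.\tag{9}$$

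*The lower bounds already hold for gradient networks and signals in a $d$-dimensional subspace.*

The index $k$ is the highest order of $\hat a_k$ that the estimator uses. The trace is rate-optimal whenever $N\le(D/d)^{d/2}$. Reaching an error $\delta$ below a small multiple of $d/D$ takes $\delta^{-\Theta(d)}$ spectra. A histogram method cannot guarantee such an error with any number of spectra.

These are worst-case statements, and they do not contradict the empirical success of JANE. They show that its advantage over the trace must come from properties of training beyond a small loss and a bounded Jacobian.

### 6.2 Averaging before Diagonalizing

The exponential cost comes from discarding eigenvectors before averaging. Averaging gradients over Gaussian perturbations is a familiar device (Smilkov et al., 2017). Its bias here is not obviously small: the perturbation has length of order $\sigma\sqrt D$, while the radius of analyticity of the score can be of order $\sigma\log D/\sqrt D$ (Gao & Jiao, 2026). We bound the bias without assumptions on the signal.

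Write $s_v$ and $H_v$ for the score and its Jacobian at noise variance $v$. Let $v$ be uniform on $[\sigma^2,2\sigma^2]$, put $y=x+\sqrt v\,g$, and fix $0<h\le1$. Denoising score matching with added noise $h\sigma\xi$, where $\xi\sim\mathcal N(0,I)$, targets $s_w$ with $w=v+h^2\sigma^2$. For a network $\hat s$, which may depend on $v$, set

$$\epsilon^2=\frac{\sigma^2}D\,\mathbb E|(\hat s-s_w)(y+h\sigma\xi)|^2,\qquad \bar J=\operatorname{sym}\frac1m\sum_{i=1}^m\nabla\hat s(y+h\sigma\xi_i),$$

where the $\xi_i$ are independent copies of $\xi$. Expectations include $v$, and $\|\cdot\|_*$ is the trace norm.

**Theorem 8** (Proof in Appendix E). *For every signal law and every $(L/\sigma^2)$-Lipschitz network,*

$$\frac{\sigma^2}{D}\,\mathbb E\|\bar J-H_v(y)\|_*\le8h+\frac\epsilon h+\frac L{\sqrt m}.\tag{10}$$

By Lidskii's inequality, (10) also bounds the average error of the sorted eigenvalues, in units of $1/\sigma^2$. The mean of their lower half therefore locates a noise cluster of size at least $D/2$, up to its true distance from the floor plus twice this bound. With $h\asymp\delta$ and $\epsilon\lesssim\delta^2$, accuracy $\delta$ takes $O(L^2/\delta^2)$ Jacobians in any dimension.

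## 7 CONCLUSION

We characterized the Jacobian spectra of accurate score networks by one conservation law. The law gives a noise estimator that survives training error, and it determines the minimax cost of estimating noise from spectra.

The results are theoretical, and we report no experiments. The upper bound in Theorem 7 requires $\epsilon$ to be small in terms of $D$ and $N$, and Theorem 8 averages over the noise level. Two questions remain open: which of the attainable spectra gradient descent selects, and which joint eigenvalue laws gradient networks can produce.

## A THE GAP FOR THE TRUE SCORE

Suppose that $a_j(\lambda)\ge0$ for all $j$. Equation (3) and the inequality $\binom kj\ge\binom{k-1}j$ give, for $t\ge0$,

$$a_k(\lambda-t)\ge t\,a_{k-1}(\lambda-t)\ge t^k.\tag{11}$$

*Proof of Proposition 1.* Apply (11) with $\lambda=\lambda_*$ and $t=\lambda_*-\lambda_0\ge0$. Since $\alpha_k=\sigma^{2k}a_k(\lambda_0)$ and $\sigma^2t=1-\sigma^2/\sigma_*^2$, this gives the first two inequalities of (5). If every $\alpha_k$ is positive, the ratios multiply to $\alpha_D$. Otherwise the first vanishing $\alpha_k$ gives a zero ratio. This proves the third inequality. For a signal in a proper affine subspace, $\det C_y=0$.

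For manifolds we use Proposition 7 of Anonymous (2027). It gives constants $r_0,c_2,c_4>0$, independent of $\sigma$, with the following property. If $\sigma\le r_0$ and $y$ is within $r_0/4$ of the manifold, the decreasing eigenvalues of $C_y$ satisfy $\nu_d\ge c_2\sigma^2$ and $\nu_{d+1}\le c_4\sigma^4/\rho^2$.

The distance condition fails with probability exponentially small in $1/\sigma^2$, and the moments of $\|C_y\|/\sigma^2$ are bounded. Hence $\alpha_d$ is bounded away from zero and $\alpha_{d+1}=O(\sigma^2/\rho^2)$. Take $k=d+1$ in (5). ∎

## B THE CONSERVATION LAW

*Proof of Proposition 2.* Define the matrix $T_k(A)$ by

$$\frac{d}{dt}e_k(A+tB)\Big|_{t=0}=\operatorname{tr}(T_k(A)B).$$

For unit vectors $a,b$, the number $a^\top T_k(A)b$ is the trace of the operator $\omega\mapsto b\wedge(\wedge^{k-1}A)(\iota_a\omega)$ on $\wedge^k\mathbb R^D$, where $\iota_a$ is contraction with $a$. This operator has rank at most $\binom{D-1}{k-1}$ and norm at most $\|A\|^{k-1}$. Therefore

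$$\|T_k(A)\|\le\frac kD\binom Dk\|A\|^{k-1}.\tag{12}$$

Piola's identity states that $\sum_j\partial_j(\operatorname{adj}\nabla f)_{ji}=0$ for smooth $f$. Apply it to $y\mapsto zy+f(y)$ and compare powers of $z$. This gives $\sum_j\partial_jT_k(\nabla f)_{ji}=0$.

Put $\phi=\hat s-s$ and $A_t=H_y-\lambda I+t\nabla\phi$. Each $A_t$ is the Jacobian of a map, so

$$e_k(A_1)-e_k(A_0)=\operatorname{div}\int_0^1T_k(A_t)\,\phi\,dt.$$

By mollification, this holds in distributions for locally Lipschitz $\phi$. Test it against $\zeta p$, with $\zeta\in C_c^\infty$, and use $\nabla p=ps$ and (12):

$$\big|\mathbb E\,\zeta(y)\,[\bar e_k(A_1)-\bar e_k(A_0)]\big|\le\frac kD\,\mathbb E\big[|\nabla\zeta+\zeta s|\,|\phi|\,\Lambda^{k-1}\big].\tag{13}$$

Let $\zeta\uparrow1$ with $\nabla\zeta\to0$ uniformly. Dominated convergence gives (6). The last claim follows from Cauchy–Schwarz and $\mathbb E|s|^2\le D/\sigma^2$. ∎

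*Proof of Corollary 6.* By (3), (6), Hölder's inequality and Chebyshev's inequality, the coefficients of $\hat a_k-a_k$ are $O_{\mathbb P}(\epsilon_n+N^{-1/2})$. Thus $\lambda_*$ is feasible in (8) with probability tending to one. The constraint $k=1$ keeps $\hat\lambda$ bounded above. On any compact interval to the right of $\lambda_*$, the continuous function $\min_ka_k$ has a negative maximum. With probability tending to one, no point of that interval is feasible. ∎

## C CONSTRUCTION OF LEARNED SPECTRA

### C.1 Realizing Rank-One Martingales

The next two lemmas are versions of the classical lamination construction.

**Lemma 9.** *Let $\Delta=\sum_{i=1}^r\xi_ib_i^\top$, where the $b_i$ are fixed vectors and the $\xi_i$ are martingale differences on a finite filtration with trivial initial field. Let $\Omega$ be nonempty, bounded and open, and let $\eta>0$. There is $\phi\in C_c^\infty(\Omega;\mathbb R^D)$ such that:*

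- *$|\phi|\le\eta$, and $\nabla\phi$ is everywhere within $\eta$ of the convex hull of the values of $\Delta$;*
- *given $y\in\Omega$, the law of $\nabla\phi(y)$ is within $\eta$ of that of $\Delta$ in total variation.*

*If each $\xi_i$ is a scalar multiple of $b_i$, then $\phi$ can be a gradient.*

*Proof.* Consider the first step. Divide $[0,1]$ into intervals whose lengths are the probabilities of the atoms of the first field, and place the corresponding value of $\xi_1$ on each. Extend periodically and mollify slightly. The result has mean zero, so it equals $\psi'$ for a smooth periodic $\psi$.

Choose a cutoff $0\le\zeta\le1$, compactly supported in $\Omega$, that equals one on an open set of nearly full conditional probability. Set

$$\phi_1(y)=\omega^{-1}\zeta(y)\,\psi(\omega b_1^\top y).$$

Then $\nabla\phi_1=\zeta\,\psi'(\omega b_1^\top y)b_1^\top+O(1/\omega)$, with no remainder on that open set. For large $\omega$, we obtain disjoint open sets, one for each atom and with nearly its probability, on which $\nabla\phi_1=\xi_1b_1^\top$ exactly. If $b_1=0$, simply divide $\Omega$ in these proportions.

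Repeat inside each set with the conditional law of the next step, and add the resulting maps. Each partial sum is a conditional mean of $\Delta$, so it lies in the stated convex hull. There are finitely many steps, and each error can be made arbitrarily small.

If $\xi_1=t_1b_1$, use instead $\phi_1=\nabla[\omega^{-2}\zeta\,\Psi(\omega b_1^\top y)]$. Here $\Psi$ is periodic and $\Psi''$ is the mollified step function of $t_1$. ∎

**Lemma 10.** *Let $b_1,\dots,b_r$ be unit vectors depending measurably on $y$. Let $\xi_1,\dots,\xi_r$ have finite moments of all orders and satisfy $\mathbb E[\xi_i\mid y,\xi_1,\dots,\xi_{i-1}]=0$. Put $\Delta=\sum_i\xi_ib_i^\top$. There are $\phi_n\in C_c^\infty$, tending uniformly to zero, such that $s+\phi_n$ is accurate and $(y,\nabla\phi_n(y))$ converges in law to $(y,\Delta)$. If $\xi_i=t_ib_i$ for scalars $t_i$, the $\phi_n$ can be gradients.*

*Proof.* Partition $\mathbb R^D$ into the dyadic cubes of side $2^{-n}$ in $[-n,n]^D$ and their complement. Let $\mathcal G_i$ record the cells containing $y,\xi_1,\dots,\xi_i$. Replace $b_i$ by $\mathbb E[b_i\mid\mathcal G_0]$ and $\xi_i$ by $\mathbb E[\xi_i\mid\mathcal G_i]$. In the gradient case, replace $b_i$ and $t_i$ in this way. The martingale property is preserved, and the resulting $\Delta_n$ converges to $\Delta$ in every $L^m$ with $m<\infty$.

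Apply Lemma 9 in the interior of each cube, and put $\phi_n=0$ elsewhere. Take $\eta\le1/n$ so small that the first $n$ moments of $\|\nabla\phi_n(y)\|$ exceed those of $\|\Delta_n\|$ by at most one. The cubes shrink and their total probability tends to one, which gives the joint convergence. ∎

### C.2 Proof of Theorem 3

*Necessity in (i).* Along an accurate sequence, the right side of (13) tends to zero. The coefficients of $\chi_{\hat J_n}$ are uniformly integrable. Hence $\mathbb E[\zeta(y)(q-\chi_{H_y})]=0$ for every $\zeta\in C_c^\infty$, which is (7).

*Sufficiency in (i).* Choose a measurable eigendecomposition $H_y=\sum_i\lambda_iu_iu_i^\top$. A single rank-one update cannot split a large cluster, so we first alter the matrix while keeping its spectrum. Let $\kappa_1,\dots,\kappa_{D-1}$ be independent fair signs, independent of $(y,q)$, and put

$$B=H_y+\sum_{i<D}\kappa_iu_iu_{i+1}^\top.$$

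In the basis $(u_i)$ this matrix is upper bidiagonal. Thus $\chi_B=\chi_{H_y}$ and

$$u_1^\top(zI-B)^{-1}u_j=\frac{\kappa_1\cdots\kappa_{j-1}}{(z-\lambda_1)\cdots(z-\lambda_j)}.$$

For $M=B-\big(\sum_jw_ju_j\big)u_1^\top$, the matrix determinant lemma gives

$$\chi_M(z)=\chi_{H_y}(z)+\sum_{j=1}^Dw_j\,\kappa_1\cdots\kappa_{j-1}\prod_{i>j}(z-\lambda_i).\tag{14}$$

The products over $i>j$ are monic of degrees $D-1,\dots,0$. There is therefore a unique $w$ for which $\chi_M=q$. It is linear in $q-\chi_{H_y}$, with coefficients polynomial in the $\lambda_i$ and $\kappa_i$. In particular, $w$ has finite moments, and (7) gives $\mathbb E[w\mid y,\kappa]=0$.

So $M-H_y$ has the form required by Lemma 10, with directions $u_2,\dots,u_D,u_1$. That lemma supplies the sequence.

*Necessity in (ii).* The $\hat J_n$ are bounded in $L^2(p)$ and converge to $H_y$ in distributions. Hence they converge weakly in $L^2(p)$. For convex Lipschitz $f$, the map $A\mapsto\operatorname{tr}f(A)$ is convex and Lipschitz on symmetric matrices. Weak lower semicontinuity and uniform integrability give $\int f\,d\hat\nu\ge\int f\,d\nu$.

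*Sufficiency in (ii).* By Strassen's (1965) theorem, the assumed order gives a Markov kernel that carries $\nu$ to $\hat\nu$ and preserves conditional means. Apply it independently to each $\lambda_i$, obtaining $\hat\lambda_i$. Then use the gradient case of Lemma 10 with $\Delta=\sum_i(\hat\lambda_i-\lambda_i)u_iu_i^\top$. ∎

*Proof of Corollary 4.* Affine functions have the property by Proposition 2. Conversely, take $x=0$, so that $\chi_{H_y}=\chi_0$ is constant. Put $G(P)=F(\chi_0+P)-F(\chi_0)$ for polynomials $P$ of degree below $D$. By Theorem 3, $G$ has mean zero under every finitely supported centred law. Two-point laws make $G$ homogeneous, and three-point laws make it additive. For the last claim, vary one real root while fixing the others. ∎

## D PROOF OF THEOREM 7

Below, $K$ denotes absolute constants. Terms $o(1)$ vanish as $\epsilon\to0$, uniformly over admissible models with $D$ fixed. This uniformity follows from Proposition 2 and the moment bounds of Section 2.2. Write

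$$A_k=\frac{d+1-k}D,\qquad B_k=\sqrt{\frac kD}\,N^{-1/(2k)},\qquad r_N=\min_{1\le k\le d+1}(A_k+B_k).$$

Estimating $\sigma^2$ is equivalent, up to constants, to estimating $\lambda_0\in[-1,-\tfrac12]$.

### D.1 Upper Bounds

Put $M=\hat J-\lambda_0I$, so that $\|M\|\le3$. Up to $o(1)$ in every moment, $H_y-\lambda_0I$ is positive semidefinite with rank at most $d$ and norm at most 3. Such a matrix satisfies $ke_k\le3(d+1-k)e_{k-1}$ for $k\le d+1$. Since $D-k+1\ge D/2$,

$$a_k(\lambda_0)\le6A_k\,a_{k-1}(\lambda_0)+o(1).\tag{15}$$

*The trace.* Conservation of $e_1$ and $e_2$ gives $|\mathbb E\operatorname{tr}M|\le3d+o(1)$ and

$$\mathbb E(\operatorname{tr}M)^2=2\,\mathbb Ee_2(M)+\mathbb E\operatorname{tr}M^2\le9d^2+9D+o(1).$$

By Chebyshev's inequality, the mean of the pooled eigenvalues attains error $K(A_1+B_1)$. This proves the upper bound on $R_N^{\rm pool}$. It also gives $R_N\le K(A_k+B_k)$ for $k\le d/2$. Now fix $d/2<k\le d+1$ and put $\gamma=\sqrt{d/D}$.

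*Variance of the coefficients.* The conservation law also bounds the variance of $e_j(M)$. For complex $|z|\le1/6$, the inequality $|\log(1+t)-t|\le|t|^2$ on $|t|\le1/2$ gives

$$\big|\log|\det(I+zM)|-\operatorname{Re}(z\operatorname{tr}M)\big|\le9|z|^2D.\tag{16}$$

For real $z$ in this range, the determinant is positive. Take $r=\gamma/12$. Cauchy's estimate and (16) give $|e_j(M)|\le r^{-j}\exp(r|\operatorname{tr}M|+9r^2D)$. Squaring and applying (16) at $z=\pm2r$ yields

$$e_j(M)^2\le r^{-2j}e^{54r^2D}\,\big[\det(I+2rM)+\det(I-2rM)\big].$$

Both determinants have conserved means, each at most $(1+6r)^d+o(1)$. Also, $\binom Dj\ge(2\gamma^2)^{-j}$ for $j\le d+1$. Hence $\mathbb E\,\bar e_j(M)^2\le K^d\gamma^{2j}$ for these $j$, once $\epsilon$ is small.

Since $d<2k$, Chebyshev's inequality and a union bound give an absolute $K_1$ such that, with probability at least $3/4$,

$$|\hat a_j(\lambda_0)-a_j(\lambda_0)|\le w\gamma^j\quad(0\le j\le k),\qquad w=K_1^k/\sqrt N.\tag{17}$$

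*The estimator.* Put $T=a_k-6A_ka_{k-1}$, and define $\hat T$ in the same way from (8). Return the smallest $\lambda\in[-1,-\tfrac12]$ with $\hat T(\lambda)\le8w\gamma^k$, or any value if there is none. On the event (17), equation (3) and $A_k\le\gamma$ imply

$$|\hat T(\lambda_0-t)-T(\lambda_0-t)|\le7w(t+\gamma)^k\qquad(t\ge0).$$

By (15), $\lambda_0$ is feasible for small $\epsilon$. The estimate is therefore $\lambda_0-t$ for some $t\ge0$.

If $t<12A_k$, we are done. Otherwise (11) gives $T(\lambda_0-t)\ge t^k/2$, and so

$$t\le(30w)^{1/k}(t+\gamma).$$

When $(30w)^{1/k}\le1/2$, this gives $t\le K\gamma N^{-1/(2k)}$, which is at most a constant times $B_k$. When $(30w)^{1/k}>1/2$, we have $B_k\ge\gamma/K$, and the trace estimator suffices because $A_1+B_1\le2\gamma$. Thus $R_N\le Kr_N$.

### D.2 Lower Bounds

*Two models.* Fix $0<\theta\le1/2$ and a law $\pi$ on $\{0,\dots,d\}$.

In model $P$, let $x=0$ and $1/\sigma^2=1-\theta/2$. The true Jacobian is $-(1-\theta/2)I$.

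In model $Q$, let $\sigma^2=1$ and $x\sim\sum_j\pi_j\mathcal N(x_j,\Pi_j)$. Here $\Pi_j$ projects onto the first $j$ coordinates, and $x_j=(jR,0,\dots,0)$. This signal lies in a $d$-dimensional subspace. Put $H_j=-I+\Pi_j/2$. As $R\to\infty$, the components are confused with probability exponentially small in $R^2$. On component $j$, the score therefore approaches $H_j(y-x_j)$ in mean square, and its Jacobian approaches $H_j$ in probability.

*The networks.* Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $(-\infty,\tfrac14]$ and zero on $[\tfrac12,\infty)$. For $Q$, start from the gradient of

$$U(y)=\sum_j\psi\Big(\frac{\log|y-x_j|}{\log R}\Big)\,\frac12(y-x_j)^\top H_j(y-x_j).$$

Its score error tends to zero, and $\|\nabla^2U\|\le1+O(1/\log R)$. Use the same formula with one component for $P$.

Inside each ball $|y-x_j|<R^{1/4}$, apply the gradient case of Lemma 9 along the coordinate axes. Independently replace each diagonal entry $\lambda$ by $0$ with probability $1+2\lambda/3$, and by $-3/2$ otherwise. This preserves its mean. For any $\epsilon>0$, large $R$ and small $\eta$ make both models admissible.

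Up to an arbitrarily small total variation error, a spectrum now reveals only its number of zeros, which is a sum of $D$ bits.

- Under $P$, the bits are independent with mean $(1+\theta)/3$.
- Under $Q$, draw $J\sim\pi$ and let $\omega$ be the indicator vector of a uniform $J$-subset. Given $\omega$, the bits are independent with means $(1+\omega_i)/3$.

The noise variances differ by at least $\theta/2$. If the $N$-sample laws have total variation distance below $1/2$, then $R_N\ge\theta/4$.

*Choice of $\theta$.* Let $k\ge1$ be the smallest index with $B_k\ge A_k$, and put $\theta=r_N/44$. Since $r_N\le2B_k$, we have $\theta\le B_k/22$. If $k>1$, then also $r_N\le2A_{k-1}$, so $D\theta\le(d+2-k)/22$.

*Moment matching.* We choose $\pi$ so that $m_j=\mathbb E[\omega_1\cdots\omega_j]=\mathbb E\binom Jj/\binom Dj$ satisfies

$$m_j=\theta^j\quad(j<k),\qquad m_j\le2\theta^j\quad(0\le j\le D).\tag{18}$$

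For $k=1$, take $J=0$. For $k>1$, let $\beta_i$ be the probabilities of $\mathrm{Bin}(D,\theta)$, and let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. Set

$$\pi_j=\beta_j+\sum_{i>d}\beta_i\ell_j(i)\quad(j<k),\qquad \pi_j=\beta_j\quad(k\le j\le d).$$

Then $\pi$ and $\beta$ give the same sum to every polynomial of degree below $k$. For $i>d$,

$$|\ell_j(i)|=\binom ij\binom{i-j-1}{k-1-j}\le\binom ij2^{i-j}.$$

Substituting $l=i-j$, we obtain

$$\frac{|\pi_j-\beta_j|}{\beta_j}\le\sum_{l\ge d+2-k}\binom{D-j}l\Big(\frac{2\theta}{1-\theta}\Big)^l\le\sum_{l\ge1}\Big(\frac{4eD\theta}{d+2-k}\Big)^l\le1.$$

So $\pi$ is a probability law with $\pi_j\le2\beta_j$, which proves (18).

*The divergence.* Let $Z_i$ be the $i$th bit, standardized under $P$. The likelihood ratio of the bits is $\mathbb E_\omega\prod_i(1+\kappa(\omega_i-\theta)Z_i)$, where $\kappa^2=1/((1+\theta)(2-\theta))\le1/2$. By orthogonality,

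$$\chi^2(Q\|P)=\sum_{l\ge1}\binom Dl\kappa^{2l}\Big(\mathbb E\prod_{i\le l}(\omega_i-\theta)\Big)^2.$$

By (18), the inner expectation vanishes for $l<k$, and its absolute value is always at most $2(2\theta)^l$. Using $\theta\le B_k/22$,

$$\chi^2(Q\|P)\le4\sum_{l\ge k}\Big(\frac{2eD\theta^2}k\Big)^l\le\frac1{20N}.$$

The $N$-sample divergence is at most $e^{1/20}-1$, so the total variation distance is below $1/4$. Hence $R_N\ge r_N/176$.

*Pooled eigenvalues.* Now take $J=d$ and $\theta=d/D$. The pooled multiset reveals only the total number of zeros. This total is binomial under $P$. Under $Q$, it is a sum of $ND$ independent bits with the same average mean.

Ehm (1991) proves that a sum of $n$ independent bits with means $p_i$ and average $\bar p$ is within total variation distance

$$\frac{\sum_i(p_i-\bar p)^2}{(n+1)\,\bar p\,(1-\bar p)}$$

of $\mathrm{Bin}(n,\bar p)$. Here this is at most $\theta(1-\theta)/2\le1/8$, for every $N$. Thus $R_N^{\rm pool}\ge d/(4D)$. Finally, $R_N^{\rm pool}\ge R_N\ge B_1/176$. ∎

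## E PROOF OF THEOREM 8

By scaling, take $\sigma=1$. Couple the observations as $y_v=x+W_v$, where $W$ is a Brownian motion. Write $C_v=\operatorname{Cov}[x\mid y_v]$, and abbreviate $H_v(y_v)$ to $H_v$.

*A second-moment bound.* This step is standard in stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). For $v<w$, observing $y_v$ after $y_w$ adds a Gaussian observation of precision $t=1/v-1/w$. Comparison with the best linear estimator gives

$$\mathbb E[C_v\mid y_w]\preceq C_w(I+tC_w)^{-1}\preceq C_w.\tag{19}$$

The function $V(v)=\mathbb E\operatorname{tr}C_v$ is therefore nondecreasing, and $V(v)\le Dv$. Taking traces in (19) and letting $v\uparrow w$ gives $V'(w)\ge\mathbb E\|C_w\|_F^2/w^2$ almost everywhere. Integration by parts yields

$$\int_1^3\frac{\mathbb E\|C_v\|_F^2}{v^4}\,dv\le\frac{V(3)}9+2\int_1^3\frac{V(v)}{v^3}\,dv\le\frac{5D}3.\tag{20}$$

*A log-determinant potential.* Let $\Phi(v)=\mathbb E\log\det(I+C_v/3)$, so that $0\le\Phi\le D$ on $[1,3]$. For $w=v+h^2$, put

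$$\Delta=C_v-C_w,\qquad S=3I+C_v+C_w,\qquad G=S^{-1/2}\Delta S^{-1/2}.$$

With $M_t=3I+C_w+t\Delta$, Taylor's formula reads

$$\log\det M_1-\log\det M_0=\operatorname{tr}(M_0^{-1}\Delta)-\int_0^1(1-t)\operatorname{tr}\big[(M_t^{-1}\Delta)^2\big]\,dt.$$

The linear term has nonpositive mean by (19). Since $M_t\preceq S$, the integral is at least $\|G\|_F^2/2$. Thus $\mathbb E\|G\|_F^2\le2(\Phi(w)-\Phi(v))$. Averaging over $v\in[1,2]$ telescopes and gives $\mathbb E\|G\|_F^2\le2h^2D$.

*The bias.* Hölder's inequality for Schatten norms gives $\|\Delta\|_*\le\|S\|_F\|G\|_F$. By Cauchy–Schwarz, (20) and $\mathbb Ew^{-4}\le1/3$,

$$\mathbb E\frac{\|\Delta\|_*}{w^2}\le\Big(\sqrt{3D}+2\sqrt{5D/3}\Big)\sqrt{2h^2D}\le6.2\,hD.$$

By (2),

$$H_v-H_w=\frac{\Delta}{w^2}+(v^{-2}-w^{-2})C_v-(v^{-1}-w^{-1})I.$$

The last two terms have total expected trace norm at most $3h^2D\,\mathbb Ev^{-2}=1.5h^2D$. Hence $\mathbb E\|H_v-H_w\|_*\le8hD$. By Jensen's inequality, the same bound holds for the difference between $H_v$ and $\mathbb E[H_w\mid v,y_v]$.

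*The learning error.* Put $\phi=\hat s-s_w$. Gaussian integration by parts and Bessel's inequality give

$$\|\mathbb E_\xi\nabla\phi(y+h\xi)\|_F^2=h^{-2}\|\mathbb E_\xi[\phi(y+h\xi)\xi^\top]\|_F^2\le h^{-2}\,\mathbb E_\xi|\phi(y+h\xi)|^2.$$

Since $\|\cdot\|_*\le\sqrt D\|\cdot\|_F$, this contributes at most $D\epsilon/h$ to the expected trace norm.

*The sampling error.* Replacing $\mathbb E_\xi\nabla\hat s$ by an average of $m$ draws has mean squared Frobenius error at most $L^2D/m$. It therefore contributes at most $LD/\sqrt m$. Symmetrization does not increase the trace norm of the error. Adding the three contributions proves (10). ∎
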